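\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\ten}{\otimes}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lm}{\mathsf{L}}
\newcommand{\Rm}{\mathsf{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Exact Holevo additivity for heralded channels]{Exact Holevo Additivity for Heralded Channels with Small Success Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

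\begin{document}

\begin{abstract}
We prove that every quantum channel with output dimension $d$ has strongly additive Holevo information once it is followed by an erasure with success probability $\la\le 10^{-4}/d$. Its classical capacity is then exactly $\la$ times the Holevo information of the original channel. In this range the correction term in a theorem of Gao, Junge and LaRacuente can therefore be removed. The same holds for heralded channels with $k$ successes in $n$ trials when $k/n\le 10^{-4}/d$. We also show that $1/d$ is the optimal order of the threshold for strong additivity. The main tool is a lower bound on conditional entropy in terms of the correlation that can be extracted by measuring the channel input.
\end{abstract}

\maketitle

\section{Introduction}
The classical capacity $C(\Phi)$ of a quantum channel is the regularization of its Holevo information $\chi(\Phi)$ \cite{Hol,SW97}. Hastings \cite{Has} showed that entangled inputs can make $C(\Phi)$ larger than $\chi(\Phi)$, and the gap is now known to be unbounded \cite{Wang}. One would therefore like to know which kinds of noise prevent this superadditivity. A channel is called \emph{strongly additive} if its Holevo information is additive with that of every other channel. Entanglement breaking channels have this property \cite{Sho02}. It was recently established for channels with a qubit output \cite{AF,Goel} or a qubit input \cite{ZW}, and for channels whose noise is exponentially small in the input dimension \cite{ZF}.

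This paper concerns frequent, detectable loss, as in an optical link where few photons arrive and the receiver knows which ones did. Gao, Junge and LaRacuente \cite{GJL} modeled this situation by \emph{heralded channels}. They conjectured that a channel is close to additive if, with high probability and with a flag, it acts as a strongly additive channel. Using the monogamy of squashed entanglement, they proved this when the likely event is an erasure. Their estimate has a positive error term at every success probability, and its version for a partner channel depends on the dimension of that partner. We know of no later improvement that applies to all channels. Here we show that sufficiently frequent erasure removes superadditivity completely, whatever the partner.

\subsection{Main contributions}
All systems are finite dimensional, and logarithms are natural. For a channel $\Phi$ and $\la\in[0,1]$, the generalized erasure channel is
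\[
Z_\la(\Phi)(\rho)=\la\,\Phi(\rho)\oplus(1-\la)\,\Theta(\rho),
\]
where $\Theta$ is a channel with a fixed output. The main theorem of \cite{GJL} states that, for output dimension at most $d$ and small $\la$,
\begin{equation}\label{eq:old}
C(Z_\la(\Phi))\le \la\chi(\Phi)+O\big(d(\log d)^{1/4}\la^{5/4}|\log\la|\big).
\end{equation}
We prove the following.

\begin{theorem}\label{thm:erasure}
Let $\Phi$ have output dimension at most $d$, and let $0\le\la\le 10^{-4}/d$. Then for every channel $\Psi$,
\[
\chi(Z_\la(\Phi)\ten\Psi)=\la\chi(\Phi)+\chi(\Psi).
\]
In particular, $C(Z_\la(\Phi))=\la\chi(\Phi)$.
\end{theorem}

The input dimension of $\Phi$ and both dimensions of $\Psi$ are arbitrary. For comparison, the error in \eqref{eq:old} falls below the trivial bound $\la\log d$ only when $\la$ is of order $d^{-4}$ or smaller, up to logarithms.

The second model of \cite{GJL} fixes the number of successes. Given channels $\Phi_1,\dots,\Phi_n$ and $1\le k\le n$, the heralded channel is
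\[
Z_k(\Phi_1,\dots,\Phi_n)(\rho)=\binom nk^{-1}\sum_{R\subseteq[n],\,|R|=k}(\Phi^R\ten\Theta^{R^c})(\rho)\ten\ket R\bra R .
\]
Here $\Phi_j$ acts at each position $j\in R$, and $\Theta$ acts elsewhere.

\begin{theorem}\label{thm:herald}
Let $\Phi_1,\dots,\Phi_n$ have output dimension at most $d$, and let $k/n\le 10^{-4}/d$. Then for every channel $\Psi$,
\[
\chi\big(Z_k(\Phi_1,\dots,\Phi_n)\ten\Psi\big)=\frac kn\sum_{j=1}^n\chi(\Phi_j)+\chi(\Psi).
\]
In particular, $C(Z_k(\Phi_1,\dots,\Phi_n))=\frac kn\sum_j\chi(\Phi_j)$.
\end{theorem}

The threshold in Theorem \ref{thm:erasure} is optimal up to a constant factor.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c_1$ with the following property. For each $d\ge2$ there are a channel $\Phi$ with output dimension $d$ and a channel $\Psi$ such that, for $\la\in(0,1]$,
\begin{enumerate}
\item[i)] $\chi(Z_\la(\Phi)\ten\Psi)>\la\chi(\Phi)+\chi(\Psi)$ whenever $\la>c_1/d$;
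\item[ii)] $C(Z_\la(\Phi))>\la\chi(\Phi)$ whenever $\la(\log d-1)>32$.
\end{enumerate}
\end{theorem}

Both parts have content only for large $d$, and our value of $c_1$ is very large. Part ii) is a direct adaptation of known counterexamples \cite{HW,Has,Col}. It shows that the capacity formula, too, has no threshold independent of dimension. Part i) requires a different partner channel.

The reason for Theorem \ref{thm:erasure} is that correlating the inputs of two channels has a price. If a measurement of the input of $\Phi$ reveals an amount $J$ of information about the output of $\Psi$, then the signal is suboptimal for $\Psi$ by at least $J$. This price is paid in every trial, while the benefit is received only on success. Theorem \ref{thm:corr} bounds the benefit by $10^4d\,J$.

The closest earlier result of this type is due to Zhang and Fang \cite[Proposition 2.1 and Theorem 2.2]{ZF}. They prove such an inequality with coefficient $1$ in place of $10^4d$ for channels whose set of outputs has exponentially small diameter, and apply it to the complement of a low-noise channel. They also point out a difficulty that our proof shares: the logarithms produced by small eigenvalues must be bounded without losing any constant factor. We handle it by a different method, which works for all channels.

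Section \ref{sec:prelim} collects notation and integral formulas. Section \ref{sec:corr} proves the correlation inequality, and Section \ref{sec:add} deduces Theorems \ref{thm:erasure} and \ref{thm:herald}. Theorem \ref{thm:sharp} is proved in Section \ref{sec:sharp}, and Section \ref{sec:end} lists what remains open.

\section{Preliminary}\label{sec:prelim}
\subsection{Channel and capacity}
We write $S$ for the von Neumann entropy and $D(P\|\Gamma)=\tr P(\log P-\log\Gamma)$ for the relative entropy of positive operators. The adjoint of a channel is $\Phi^*$. We often omit identity operators and identity channels from tensor products. The capacity is $C(\Phi)=\lim_m\chi(\Phi^{\ten m})/m$, and by \cite{OPW,SW01},
\begin{equation}\label{eq:radius}
\chi(\Phi)=\min_\si\max_\alpha D(\Phi(\alpha)\|\si),
\end{equation}
where $\si$ and $\alpha$ range over states. We call a minimizer $\si$ a \emph{center} of $\Phi$.

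\subsection{Classical correlation}
Let $\rho$ be a state on $AQ$ with marginal $\gamma=\rho_Q$. A measurement on $A$ gives an outcome $Y=y$ with probability $p_y$ and leaves $Q$ in a state $\rho_y$. The classical correlation of Henderson and Vedral \cite{HV} is
\[
J(\rho)=\sup I(Y;Q)=\sup\sum_yp_yD(\rho_y\|\gamma),
\]
with the supremum over all POVMs on $A$. For every state $\si$ on $Q$ we have the identity
\begin{equation}\label{eq:donald}
\sum_yp_yD(\rho_y\|\si)=D(\gamma\|\si)+I(Y;Q).
\end{equation}

\subsection{Integral formulas for relative entropy}
Matrices carry the inner product $\ip XY=\tr X^*Y$. Let $\Lm_P$ and $\Rm_P$ denote left and right multiplication by $P$. We repeatedly use that, for a positive definite operator $T$ on a Hilbert space,
\begin{equation}\label{eq:var}
\ip X{T^{-1}X}=\max_u\big(2\Re\ip Xu-\ip u{Tu}\big)=\max_{u\ne0}\frac{|\ip Xu|^2}{\ip u{Tu}}.
\end{equation}
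For states $\eta$ and $\gamma>0$, with $X=\eta-\gamma$, there is the standard formula \cite{Kos,LR}
\begin{equation}\label{eq:kosaki}
D(\eta\|\gamma)=\int_0^\infty\frac{s}{(1+s)^2}\,\ip X{(\Rm_\eta+s\Lm_\gamma)^{-1}X}\,ds .
\end{equation}
It can be checked by expanding in eigenbases of $\eta$ and $\gamma$. We also need a version with two parameters.

\begin{lemma}\label{lem:integral}
Fix $\Gamma>0$ and put $f_{s,t}(P)=\ip\Gamma{(\Rm_P+t\Rm_\Gamma+s\Lm_\Gamma)^{-1}\Gamma}$. If $P,P'>0$ have the same trace, then
\[
D(P\|\Gamma)-D(P'\|\Gamma)=\int_0^\infty\!\!\int_0^\infty\big(f_{s,t}(P)-f_{s,t}(P')\big)\,ds\,dt .
\]
\end{lemma}
\begin{proof}
Put $P_t=P+t\Gamma$. Let $(g_i,x_i)$ and $(p_j,y_j)$ be the eigenvalues and orthonormal eigenvectors of $\Gamma$ and $P_t$. Then $f_{s,t}(P)=\sum_{i,j}|\ip{x_i}{y_j}|^2g_i^2/(p_j+sg_i)$, and so
\[
\int_0^\infty\Big(f_{s,t}(P)-\frac{\tr\Gamma}{1+s}\Big)ds=\tr\Gamma(\log\Gamma-\log P_t)=\tr\Gamma-\frac d{dt}D(P_t\|\Gamma).
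\]
Subtract the same identity for $P'$ and integrate in $t$. There is no boundary term at infinity, because $D(P_t\|\Gamma)=(\tr P_t)\log t+\tr P+O(1/t)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\eta,\gamma>0$ be states. Put $X=\eta-\gamma$ and $T_\theta=(1-\theta)(\Rm_\eta+\Rm_\gamma)+\theta\Lm_\gamma$. Then
\[
\int_0^1\ip X{T_\theta^{-1}X}\,d\theta\le2D(\eta\|\gamma).
\]
\end{lemma}
\begin{proof}
Use Lemma \ref{lem:integral} with $P=\eta$ and $P'=\Gamma=\gamma$. Let $r=1+s+t$ and $T=\Rm_\eta+t\Rm_\gamma+s\Lm_\gamma$. Since $X=T(1)-r\gamma$ and $f_{s,t}(\gamma)=1/r$,
\[
f_{s,t}(\eta)-f_{s,t}(\gamma)=r^{-2}\ip X{T^{-1}X}.
\]
Substitute $s=\theta r$ and $1+t=(1-\theta)r$. Then $T\le rT_\theta$, $ds\,dt=r\,dr\,d\theta$, and $r$ runs from $1/(1-\theta)$ to infinity. Hence
\[
D(\eta\|\gamma)\ge\int_0^1(1-\theta)\ip X{T_\theta^{-1}X}\,d\theta .
\]
Next substitute $s=\theta/(1-\theta)$ in \eqref{eq:kosaki}. As $\Rm_\eta+s\Lm_\gamma\le T_\theta/(1-\theta)$, we get the same inequality with the weight $\theta$ in place of $1-\theta$. Add the two.
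\end{proof}

\section{A Correlation Inequality}\label{sec:corr}
We state the inequality in Section \ref{sec:statement} and prove it in Section \ref{sec:proofs}.

\subsection{Conditional entropy estimates}\label{sec:statement}
An affine lower bound on the output entropy of a channel remains valid when one conditions on a classical system. The next theorem limits its failure when one conditions on a quantum system of any size.

\begin{theorem}\label{thm:corr}
Let $\Phi:A\to B$ have output dimension at most $d$. Let $H$ be a Hermitian operator on $A$ with $\tr\alpha H\le S(\Phi(\alpha))$ for all states $\alpha$. Then every state $\rho$ on $AQ$ satisfies
\[
\tr\rho_AH\le S(B|Q)_{\Phi(\rho)}+10^4d\,J(\rho).
\]
\end{theorem}

\begin{cor}\label{cor:center}
Let $\Phi$ have output dimension at most $d$, and let $\si$ be a center of $\Phi$. Then every state $\rho$ on $AQ$ satisfies
\[
D(\Phi(\rho)\|\si\ten\rho_Q)\le\chi(\Phi)+10^4d\,J(\rho).
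\]
\end{cor}
\begin{proof}
Take $H=-\Phi^*(\log\si)-\chi(\Phi)$, with the logarithm on the support of $\si$. This is admissible by \eqref{eq:radius}. The left side equals $\chi(\Phi)+\tr\rho_AH-S(B|Q)_{\Phi(\rho)}$.
\end{proof}

\begin{rem}
The supremum of $\tr\rho_AH$ over admissible $H$ is the convex envelope of $S\circ\Phi$ at $\rho_A$. So Theorem \ref{thm:corr} can be written as
\[
I(B;Q)_{\Phi(\rho)}\le\chi_\Phi(\rho_A)+10^4d\,J(\rho),
\]
where $\chi_\Phi(\rho_A)$ is the largest Holevo quantity of an ensemble with average input $\rho_A$. This is the form to compare with \cite{ZF}.
\end{rem}

\subsection{Proofs}\label{sec:proofs}
Restricting to supports, we may assume that $|B|=d$, $\Phi(1)>0$ and $\gamma=\rho_Q>0$. We may also assume $\rho>0$. Indeed, mixing $\rho$ with $(1_A/|A|)\ten\gamma$ does not increase $J$, by joint convexity of $D$, and the other terms in the theorem are continuous. Write $J=J(\rho)$.

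Diagonalize $\omega=\Phi(\rho_A)=\sum_b\beta_b\ket b\bra b$, where all $\beta_b>0$. Write a Stinespring isometry of $\Phi$ as $\sum_b\ket b\ten K_b$ with $K_b:A\to E$, and let the vector $\psi$ purify $\rho$. Then
\[
\Phi^*(\ket b\bra c)=K_b^*K_c,\qquad\sum_bK_b^*K_b=1,\qquad\ip{K_b\psi}{K_c\psi}=\beta_b\delta_{bc}.
\]
Let $\V$ be the space of tuples $v=(v_1,\dots,v_d)$ of operators on $Q$ with $\tr\gamma v_c=0$ for all $c$. For $v\in\V$ and $\theta\in[0,1]$ put
\[
\hat v=\sum_cK_c\ten v_c,\qquad|v|_\theta^2=\sum_c\big((1-\theta)\tr\gamma v_c^*v_c+\theta\tr\gamma v_cv_c^*\big).
\]
Since $\|K_c\|\le1$, we have
\begin{equation}\label{eq:crude}
(1-\theta)\|\hat v\psi\|^2\le d(1-\theta)|v|_0^2\le d\,|v|_\theta^2 .
\end{equation}
For $\tau>0$ and an operator $l:A\to E$, define
\begin{align*}
q_b(\theta,\tau)&=\max_{v\in\V}\Big(2\Re\ip{K_b\psi}{\hat v\psi}-\|\hat v\psi\|^2-\tau|v|_\theta^2\Big),\\
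\Lambda_\theta(l)&=\max_{v\in\V}\Big(2\Re\ip{l\psi}{\hat v\psi}-(1-\theta)\|\hat v\psi\|^2-|v|_\theta^2\Big),
\end{align*}
and $\Lambda(l)=\int_0^1\Lambda_\theta(l)\,d\theta$. By \eqref{eq:var}, $\Lambda$ is a nonnegative quadratic form.

The proof has three steps. We first bound the mutual information by an integral of the $q_b$. We then show that $J$ controls $\Lambda$. Finally, we split $K_b$ at each scale $\tau$ into one part controlled by $H$ and one part controlled by $\Lambda$.

\begin{lemma}\label{lem:quadratic}
We have
\[
I(B;Q)_{\Phi(\rho)}\le\sum_b\int_0^1\!\!\int_{\beta_b/5}^\infty q_b(\theta,\tau)\,\frac{d\tau}\tau\,d\theta .
\]
\end{lemma}
\begin{proof}
Use Lemma \ref{lem:integral} with $\Gamma=1_B\ten\gamma$, $P=\Phi(\rho)$ and $P'=\omega\ten\gamma$. Its left side is then $I(B;Q)$. Put $s=\theta\tau$ and $t=(1-\theta)\tau$, so that $ds\,dt=\tau\,d\tau\,d\theta$. Directly from the definition, $f_{s,t}(P')=\tr(\omega+\tau)^{-1}$.

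We compute $f_{s,t}(P)$ from \eqref{eq:var}, writing $u=\sum_{b,c}\ket b\bra c\ten u_{bc}$. The maximization separates over the rows $b$. In row $b$ write $u_{bc}=x_c1+v_c$ with $x\in\mathbb C^d$ and $v\in\V$. The expression to maximize is
\[
2\Re x_b-\|F_0x+F_1v\|^2-\tau\big(|x|^2+|v|_\theta^2\big),
\]
where $F_0x=\sum_cx_cK_c\psi$ and $F_1v=\hat v\psi$. Give $\V$ the Hilbert norm $|\cdot|_\theta$, and note that $F_0^*F_0=\omega$. Set
\[
\mu=F_1^*F_1,\qquad X=F_0^*F_1,\qquad\Sigma=X(\mu+\tau)^{-1}X^* .
\]
The operators $\mu$ and $X$ do not depend on $\tau$. Taking a Schur complement gives
\[
f_{s,t}(P)=\tr(\omega+\tau-\Sigma)^{-1}\ge f_{s,t}(P').
\]
Moreover, by \eqref{eq:var} and in an eigenbasis of $\mu$,
\begin{equation}\label{eq:spectral}
q_b(\theta,\tau)=\Sigma_{bb}=\sum_a\frac{|X_{ba}|^2}{\mu_a+\tau}.
\end{equation}

By polar decomposition, $X=\omega^{1/2}U\mu^{1/2}$ for a contraction $U$. Let $\Delta_0=\omega(\omega+\tau)^{-1}$ and $\Delta_1=\mu(\mu+\tau)^{-1}$, and put
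\[
\phi=(\omega+\tau)^{-1/2}\Sigma(\omega+\tau)^{-1/2}=\Delta_0^{1/2}U\Delta_1U^*\Delta_0^{1/2}.
\]
Then $0\le\phi\le\Delta_0<1$. Using $1-\Delta_0\le1-\phi$ in the second term below, we obtain
\begin{align}
\tau\big(f_{s,t}(P)-f_{s,t}(P')\big)&=\tr(1-\Delta_0)\big(\phi+\phi^2(1-\phi)^{-1}\big)\notag\\
&\le\sum_b\frac{\tau\,q_b(\theta,\tau)}{(\beta_b+\tau)^2}+\tr\phi^2 .\label{eq:linear}
\end{align}
For the last term,
\[
\tr\phi^2=\tr\big[(\Delta_0U\Delta_1U^*)^2\big]\le\|\Delta_0U\Delta_1\|_2^2=\sum_{b,a}\frac{|X_{ba}|^2\beta_b\mu_a}{(\beta_b+\tau)^2(\mu_a+\tau)^2}.
\]
Since $(\beta_b+\tau)(\mu_a+\tau)\ge\beta_b\mu_a+(\beta_b+\mu_a)\tau$, it follows that
\[
\int_0^\infty\tr\phi^2\,d\tau\le\sum_{b,a}\frac{|X_{ba}|^2}{\beta_b+\mu_a}=\sum_bq_b(\theta,\beta_b).
\]
By \eqref{eq:spectral}, $\tau q_b(\theta,\tau)$ is nondecreasing in $\tau$. So the $b$th summand in \eqref{eq:linear} has integral at most $q_b(\theta,\beta_b)/2$ over $[0,\beta_b]$. Altogether, the integral of \eqref{eq:linear} over $\tau>0$ is at most
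\[
\sum_b\Big(\frac32\,q_b(\theta,\beta_b)+\int_{\beta_b}^\infty q_b(\theta,\tau)\frac{d\tau}\tau\Big).
\]
The lemma follows because $q_b$ is nonincreasing in $\tau$ and $\log5>3/2$.
\end{proof}

The next proof uses a fourth moment estimate for random phases, in the manner of proofs of the noncommutative Khintchine inequality \cite{HM}.

\begin{lemma}\label{lem:measure}
Every finite family of operators $l_i:A\to E$ satisfies
\[
\sum_i\Lambda(l_i)\le28\,J\,\Big\|\sum_il_i^*l_i\Big\| .
\]
\end{lemma}
\begin{proof}
By homogeneity assume $\sum_il_i^*l_i\le1$. Let $y=((g_c),(\zeta_i))$ consist of independent uniform cube roots of unity, and put
\[
W_y=\sum_cg_cK_c+\sum_i\zeta_il_i,\qquad w_y=\|W_y\psi\|^2 .
\]
Since $\Ex W_y^*W_y\le2$, the operators $\frac12\Pr(y)W_y^*W_y$ form part of a POVM on $A$. When $W_y\neq0$, the conditional state $\rho_y$ is invertible and is determined by $w_y\tr\rho_yu=\ip{W_y\psi}{uW_y\psi}$. Outcomes with $W_y=0$ contribute nothing below. Let $X_y$ and $T_{\theta,y}$ be the operators of Lemma \ref{lem:lower} for $\eta=\rho_y$. That lemma gives
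\begin{equation}\label{eq:4J}
4J\ge2\,\Ex\,w_yD(\rho_y\|\gamma)\ge\int_0^1\Ex\,w_y\ip{X_y}{T_{\theta,y}^{-1}X_y}\,d\theta .
\end{equation}

Fix $\theta$ and tuples $v^i\in\V$. We test \eqref{eq:var} with $u_y=\sum_{i,c}\zeta_i\bar g_cv^i_c$, which satisfies $\tr\gamma u_y=0$. Expanding,
\begin{equation}\label{eq:expand}
u_yW_y=\sum_i\zeta_i\hat v^i+\sum_{i}\sum_{c\ne c'}\zeta_i\bar g_cg_{c'}\,K_{c'}\ten v_c^i+\sum_{i,j,c}\zeta_i\zeta_j\bar g_c\;l_j\ten v^i_c .
\end{equation}
The characters in \eqref{eq:expand} are distinct, apart from the exchange of $i$ and $j$ in the last sum. Only the $\zeta_i$ also occur in $W_y$. Orthogonality of characters, together with $\sum_cK_c^*K_c=1$ and $\sum_jl_j^*l_j\le1$, gives
\begin{align*}
\Ex\,w_y\ip{X_y}{u_y}&=\sum_i\ip{l_i\psi}{\hat v^i\psi},\\
\Ex\,w_y\tr\rho_yu_y^*u_y=\Ex\|u_yW_y\psi\|^2&\le\sum_i\big(\|\hat v^i\psi\|^2+3|v^i|_0^2\big).
\end{align*}
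The same calculation with arbitrary scalars $a_{ic}$ in place of $v^i_c$ gives
\[
\Ex\,w_y\Big|\sum_{i,c}\zeta_i\bar g_ca_{ic}\Big|^2\le\sum_{i,c}(\beta_c+3)|a_{ic}|^2\le4\sum_{i,c}|a_{ic}|^2 .
\]
Apply this to each matrix entry of $v^i_c\gamma^{1/2}$ and of $\gamma^{1/2}v^i_c$. The result is
\[
\Ex\,w_y\big((1-\theta)\tr\gamma u_y^*u_y+\theta\tr\gamma u_yu_y^*\big)\le4\sum_i|v^i|_\theta^2 .
\]
Combining these bounds,
\[
\Ex\,w_y\ip{u_y}{T_{\theta,y}u_y}\le7\sum_i\big((1-\theta)\|\hat v^i\psi\|^2+|v^i|_\theta^2\big).
\]
Optimizing over the $v^i$ shows that the integrand in \eqref{eq:4J} is at least $\frac17\sum_i\Lambda_\theta(l_i)$.
\end{proof}

We now construct the splitting. It is important that \eqref{eq:high} below holds with constant one. The statement was suggested by Arveson's interpolation theory for nest algebras \cite{Arv}, but we give a direct proof.

\begin{lemma}\label{lem:split}
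Let $\delta>0$, and put
\[
H_\delta=-\Phi^*(\log\omega)-H+\delta,\qquad N_\tau=\sum_{b:\,\beta_b\le5\tau}K_b^*K_b .
\]
There is a continuous family $(G_\tau)_{0\le\tau\le1}$ of operators on $A$ such that
\begin{align}
\int_0^1(1+\tau)\,G_\tau^*N_\tau G_\tau\,\frac{d\tau}\tau&\le H_\delta,\label{eq:high}\\
\int_0^1(1-G_\tau)^*N_\tau(1-G_\tau)\,\frac{d\tau}{\tau^2}&\le144\,d .\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
Given numbers $a_b\ge0$, let $\omega'=\sum_b(\beta_b+a_b)\ket b\bra b$. Positivity of relative entropy gives $S(\Phi(\alpha))\le-\tr\Phi(\alpha)\log\omega'+\sum_ba_b$ for every state $\alpha$. The hypothesis on $H$ therefore implies
\begin{equation}\label{eq:witness}
H_\delta\ge\delta+\sum_b\log\Big(1+\frac{a_b}{\beta_b}\Big)K_b^*K_b-\sum_ba_b .
\end{equation}
Let $\kappa=24d$, and for $0\le r\le1$ define
\[
M_r=H_\delta+\kappa r-\int_0^r(1+\tau)N_\tau\frac{d\tau}\tau .
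\]
Note that $N_\tau$ vanishes near $\tau=0$, so $M_r$ is continuous and piecewise smooth. As $N_\tau\le1$, the integral is at most $r+\sum_b\log_+(5r/\beta_b)K_b^*K_b$. Choosing $\beta_b+a_b=\max(\beta_b,5r)$ in \eqref{eq:witness} shows that $M_r\ge\delta$.

We need a second lower bound. Put
\[
m(\tau)=\frac1{5d}\sum_{b:\,\beta_b\le5\tau}\beta_b,\qquad\text{so that}\quad m(\tau)\le\tau\quad\text{and}\quad\int_0^1m(\tau)\frac{d\tau}{\tau^2}\le1 .
\]
Suppose $m(\tau)\le r\le\tau$. Choose $\beta_b+a_b=e\max(\beta_b,5r)$ if $\beta_b\le5\tau$, and $a_b=0$ otherwise. Then $\sum_ba_b\le5d(e-1)m(\tau)+5edr\le23dr$, and \eqref{eq:witness} gives
\begin{equation}\label{eq:coercive}
M_r\ge N_\tau\qquad\text{for }m(\tau)\le r\le\tau .
\end{equation}

Define $G_r$ by the linear differential equation
\[
G_r'=-\frac\kappa2M_r^{-1}G_r,\qquad G_0=1 .
\]
Fix a unit vector $\xi\in A$, and put $\xi_r=G_r\xi$ and $\eta_r=\xi-\xi_r$. Outside a finite set of values of $r$,
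\[
\frac d{dr}\ip{\xi_r}{M_r\xi_r}=\ip{\xi_r}{M_r'\xi_r}-\kappa\|\xi_r\|^2=-\frac{1+r}r\ip{\xi_r}{N_r\xi_r}.
\]
Since $M_0=H_\delta$ and $M_1\ge0$, integration proves \eqref{eq:high}.

For \eqref{eq:low}, let $h(r)=\ip{\eta_r'}{M_r\eta_r'}^{1/2}$. The differential equation gives $h(r)^2=-\frac\kappa4\frac d{dr}\|\xi_r\|^2$. Hence $\|\xi_r\|\le1$ and $\int_0^1h^2\le\kappa/4$. Since $M_r'\le\kappa$, we also have
\[
\frac d{dr}\ip{\eta_r}{M_r\eta_r}\le\kappa\|\eta_r\|^2+\kappa\Re\ip{\eta_r}{\xi_r}=\kappa\Re\ip{\eta_r}\xi\le2\kappa ,
\]
and so $\ip{\eta_r}{M_r\eta_r}\le2\kappa r$. Write $\eta_\tau=\eta_{m(\tau)}+\int_{m(\tau)}^\tau\eta_r'\,dr$ and apply \eqref{eq:coercive} to both terms. This gives
\[
\|N_\tau^{1/2}\eta_\tau\|\le\sqrt{2\kappa\,m(\tau)}+\int_0^\tau h(r)\,dr .
\]
In $L^2([0,1],d\tau/\tau^2)$ the first term has norm at most $\sqrt{2\kappa}$. By Hardy's inequality, the second has norm at most $2(\int_0^1h^2)^{1/2}\le\sqrt\kappa$. Finally, $(1+\sqrt2)^2\kappa\le144d$.
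\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:corr}}]
For $\tau\le1$ write $K_b=K_bG_\tau+K_b(1-G_\tau)$. We have
\[
2\Re\ip{K_bG_\tau\psi}{\hat v\psi}\le(1+\tau)\|K_bG_\tau\psi\|^2+\frac{\|\hat v\psi\|^2}{1+\tau}.
\]
Insert this in the definition of $q_b$. Since $1-(1+\tau)^{-1}\ge\tau/2$,
\[
q_b(\theta,\tau)\le(1+\tau)\|K_bG_\tau\psi\|^2+\frac2\tau\,\Lambda_\theta\big(K_b(1-G_\tau)\big).
\]
For $\tau>1$ we use $q_b(\theta,\tau)\le\frac{d+1}\tau\Lambda_\theta(K_b)$, which follows from \eqref{eq:crude}. Lemma \ref{lem:quadratic} and \eqref{eq:high} now give
\[
I(B;Q)\le\tr\rho_AH_\delta+2\sum_b\int_{\beta_b/5}^1\Lambda\big(K_b(1-G_\tau)\big)\frac{d\tau}{\tau^2}+(d+1)\sum_b\Lambda(K_b).
\]
Lemma \ref{lem:measure} extends to integrals of continuous families by taking Riemann sums. By \eqref{eq:low}, the last two terms add up to at most
\[
28\,(288d+d+1)\,J\le10^4d\,J .
\]
Since $\tr\rho_AH_\delta=S(\omega)-\tr\rho_AH+\delta$ and $I(B;Q)=S(\omega)-S(B|Q)$, letting $\delta\to0$ finishes the proof.
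\end{proof}

\section{Additivity for Erasure and Heralded Channels}\label{sec:add}
In Theorems \ref{thm:erasure} and \ref{thm:herald}, products of optimal ensembles attain the stated Holevo information, because the flags are independent of the input. The capacity formulas follow by induction, taking $\Psi$ to be a tensor power of the channel itself. Only the upper bounds on $\chi$ remain to be proved.

\begin{proof}[{\bf Proof of Theorem \ref{thm:erasure}}]
Let $\si$ and $\si_0$ be centers of $\Phi$ and $\Psi$. Take any joint input. Let $\rho$ be the state on $AQ$ obtained by applying $\Psi$ alone, and let $\gamma=\rho_Q$. After a measurement on $A$, each conditional state of $Q$ is an output of $\Psi$. So \eqref{eq:radius} and \eqref{eq:donald} give
\[
D(\gamma\|\si_0)+J(\rho)\le\chi(\Psi).
\]
Let $\vartheta$ be the fixed output of $\Theta$. The relative entropy of the joint output with respect to $(\la\si\oplus(1-\la)\vartheta)\ten\si_0$ is
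\begin{align*}
\la D(\Phi(\rho)\|\si\ten\si_0)+(1-\la)D(\gamma\|\si_0)&=D(\gamma\|\si_0)+\la D(\Phi(\rho)\|\si\ten\gamma)\\
&\le\chi(\Psi)+\la\chi(\Phi)-(1-10^4d\la)J(\rho),
\end{align*}
by Corollary \ref{cor:center}. The subtracted term is nonnegative, so \eqref{eq:radius} gives the claim.
\end{proof}

With a fixed number of successes the positions are dependent, but the dependence works in our favor.

\begin{proof}[{\bf Proof of Theorem \ref{thm:herald}}]
Put $\la=k/n$ and $\Phi_0=\Psi$, and let $\si_j$ be a center of $\Phi_j:A_j\to B_j$. For an input $\rho$ and $T\subseteq[n]$, let $\rho^T$ be the output of $\Phi_0\ten\Phi^T$ on $B_0B_T$, the other inputs being traced out. Let $\si^T=\si_0\ten\bigotimes_{i\in T}\si_i$. For a uniformly random $k$-subset $R$ of $[n]$, define
\[
\mathcal D_j(\rho)=\Ex\,D\big(\rho^{R\cap[j]}\big\|\si^{R\cap[j]}\big),\qquad m_j=\max_\rho\mathcal D_j(\rho).
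\]
The function $\mathcal D_j$ depends only on the marginal on $A_0\cdots A_j$. By \eqref{eq:radius}, $m_0=\chi(\Psi)$, and the Holevo information in question is at most $m_n$. It suffices to show that $m_j\le m_{j-1}+\la\chi(\Phi_j)$.

Fix $j$ and $\rho$, and let $T=R\cap[j-1]$. Let the system $Q$ consist of a classical copy of $T$, drawn from its law given $j\in R$, together with the outputs $B_0B_T$. This defines a state $\tilde\rho$ on $A_jQ$. By the chain rule and Corollary \ref{cor:center},
\begin{equation}\label{eq:step}
\mathcal D_j(\rho)-\mathcal D_{j-1}(\rho)=\la D(\Phi_j(\tilde\rho)\|\si_j\ten\tilde\rho_Q)\le\la\chi(\Phi_j)+J(\tilde\rho).
\end{equation}
One can sample the law of $R$ given $j\in R$ as follows: draw $R$, and if $j\notin R$, replace a uniformly chosen element by $j$. This operation can only shrink $T$. Consider a measurement of $A_j$ with outcome $Y$ and conditional input states $\rho_y$. Data processing and \eqref{eq:donald} give
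\begin{align*}
I(Y;Q)=\Ex\big[I(Y;B_0B_T)\,\big|\,j\in R\big]&\le\Ex\,I(Y;B_0B_T)\\
&=\sum_yp_y\mathcal D_{j-1}(\rho_y)-\mathcal D_{j-1}(\rho).
\end{align*}
Hence $J(\tilde\rho)\le m_{j-1}-\mathcal D_{j-1}(\rho)$. Substituting this in \eqref{eq:step} completes the proof.
\end{proof}

\begin{rem}
The potential Holevo capacity of Winter and Yang \cite{WY} is $\chi^{(pot)}(\Phi)=\sup_\Psi(\chi(\Phi\ten\Psi)-\chi(\Psi))$. It is noted in \cite[Section 4.1]{GJL} that the monogamy method does not bound this quantity for heralded channels. Theorems \ref{thm:erasure} and \ref{thm:herald} determine it in their stated ranges. Also, the post-selected capacity $C(Z_\la(\Phi))/\la$ introduced in \cite{GJL} equals $\chi(\Phi)$ for all $0<\la\le10^{-4}/d$.
\end{rem}

\section{Optimality of the Threshold}\label{sec:sharp}
\subsection{The channel}
We start from the complement of a random unitary channel, analyzed as in Collins \cite{Col}. Haagerup's inequality \cite{Haa} states that a linear combination of reduced words of length two in free Haar unitaries has norm at most three times the $\ell^2$ norm of its coefficients. By Collins and Male \cite{CM}, the norm of a fixed polynomial in independent Haar unitary matrices and their adjoints converges almost surely to its free value. Apply these results to a finite $1/10$-net of unit coefficient vectors. We obtain unitary matrices $U_1,\dots,U_d$ of some finite size such that
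\[
\Big\|\sum_ax_aw_a\Big\|\le4\Big(\sum_a|x_a|^2\Big)^{1/2}\qquad\text{for all }x .
\]
Here $a=(i,j)$ runs over the $m=d(d-1)$ pairs with $i\ne j$, and $w_a=U_i^*U_j$. By duality,
\begin{equation}\label{eq:haagerup}
\sum_a|\tr Xw_a|^2\le16\|X\|_1^2\qquad\text{for all }X .
\end{equation}
The same holds for the entrywise conjugates $\bar w_a$.

Define a channel $\Phi_0$ by $\Phi_0^*(\ket i\bra j)=U_i^*U_j/d$, and define $\bar\Phi_0$ in the same way from the $\bar U_i$. Recall the standard bound
\begin{equation}\label{eq:chisq}
D(\eta\|\gamma)\le\log\tr\eta^2\gamma^{-1}\le\tr(\eta-\gamma)^2\gamma^{-1}.
\end{equation}
With \eqref{eq:haagerup} it gives $D(\Phi_0(\alpha)\|1/d)\le16/d$ for all states $\alpha$, and likewise for $\bar\Phi_0$.

Following the usual covariant extension \cite{Sho04}, we let $\Phi$ have an additional input register, which it measures. The outcome selects one of $\Phi_0$ and $\bar\Phi_0$, and one of the $d^2$ Weyl unitaries to be applied to the output. The output dimension remains $d$. By convexity of $D$ and \eqref{eq:radius},
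\begin{equation}\label{eq:chiPhi}
\chi(\Phi)\le16/d .
\end{equation}
Below, $\Omega$ is the standard maximally entangled state on two copies of the input of $\Phi_0$. It satisfies $\tr\Omega(w\ten\bar w)=1$ for every unitary $w$.

\subsection{The partner}
We need a partner whose Holevo information is only of order $d^{-2}$, but whose output can share a large multiple of $1/d$ of information with that of $\Phi_0$.

\begin{lemma}\label{lem:partner}
There is an absolute constant $c_0$ such that, for every $d\ge2$, some channel $\Psi$ and state $\gamma$ satisfy
\[
\max_\alpha D(\Psi(\alpha)\|\gamma)\le\frac{c_0}m,\qquad D\Big((\Phi_0\ten\Psi)(\Omega)\,\Big\|\,\frac1d\ten\gamma\Big)\ge\frac{17}d .
\]
\end{lemma}
\begin{proof}
Fix $\nu$ by $\log(1/\nu)=17\cdot64$. Let $Q$ consist of $m$ qubits, indexed by $a$. Let $\gamma$ be the product of the states $\operatorname{diag}(1,\nu)/(1+\nu)$, and let $z_a$ act as $\sqrt{1+\nu}\,\ket1\bra0$ on qubit $a$. Then
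\[
\tr\gamma z_a=0,\qquad\tr\gamma z_a^*z_b=\delta_{ab},\qquad\tr\gamma z_az_b^*=\nu\delta_{ab}.
\]
Denote the second copy of the input of $\Phi_0$ by $A'$, and define
\[
\Psi(\alpha)=\tr_{A'}W(\alpha\ten\gamma)W^*,\qquad W=\frac1{\sqrt2}\Big(1+\frac1{\sqrt m}\sum_a\bar w_a\ten z_a\Big).
\]
This map is completely positive. It preserves the trace by the moment identities above and the unitarity of the $\bar w_a$.

For a state $\alpha$, put $x_a=\tr\alpha\bar w_a$ and $x_{ab}=\tr\alpha\bar w_b^*\bar w_a$. Then
\begin{align*}
2(\Psi(\alpha)-\gamma)={}&\frac1{\sqrt m}\sum_a(x_az_a\gamma+\bar x_a\gamma z_a^*)+\frac1m\sum_a(z_a\gamma z_a^*-\gamma)\\
&+\frac1m\sum_{a\ne b}x_{ab}z_a\gamma z_b^* .
\end{align*}
Each of the operators $z_a\gamma$, $\gamma z_a^*$, $z_a\gamma z_a^*-\gamma$ and $z_a\gamma z_b^*$ arises from $\gamma$ by replacing one or two tensor factors with traceless matrices. In the inner product $\tr X^*X'\gamma^{-1}$, their norms are bounded in terms of $\nu$ alone. Two of them are orthogonal unless they modify the same set of qubits. By \eqref{eq:haagerup}, $\sum_a|x_a|^2\le16$, and $\sum_a|x_{ab}|^2\le16$ for each $b$. So each of the three sums, with its prefactor, has squared norm $O(1/m)$. The first claim follows from \eqref{eq:chisq}.

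For the second, let $\eta=(\Phi_0\ten\Psi)(\Omega)$ and $\si=(1/d)\ten\gamma$. For $a=(i,j)$ put $e_a=\ket j\bra i$, and let $u=\sum_ae_a\ten z_a$. We have $\Phi_0^*(e_a)=w_a^*/d$ and $\Psi^*(z_a)=\bar w_a^*/(2\sqrt m)$. Hence
\[
\tr(\eta-\si)u=\frac{\sqrt m}{2d},\qquad\tr\si uu^*=\frac{m\nu}d\le\nu d .
\]
The moment $\tr\gamma(z_az_c)^*z_bz_{c'}$ equals $1$ if $\{a,c\}$ and $\{b,c'\}$ are the same two-element set, and vanishes otherwise. Consequently $\|\Psi^*(z_a^*z_a)\|\le1$, and $\|\Psi^*(z_a^*z_b)\|=1/(2m)$ for $a\ne b$. Also $\|\Phi_0^*(e_a^*e_b)\|\le1/d$, and for each $a$ only $d-2$ indices $b\ne a$ have $e_a^*e_b\ne0$. Therefore
\[
\tr\eta u^*u\le\frac md+\frac{m(d-2)}{2md}\le d .
\]
Now \eqref{eq:var} and \eqref{eq:kosaki}, with $m\ge d^2/2$, give
\[
D(\eta\|\si)\ge\int_1^{1/\nu}\frac s{(1+s)^2}\cdot\frac{m/(4d^2)}{d(1+\nu s)}\,ds\ge\frac{\log(1/\nu)}{64d}=\frac{17}d .\qedhere
\]
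\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:sharp}}]
For i), send $\Omega$ through $Z_\la(\Phi)\ten\Psi$, select $\Phi_0$, and let the message be a uniformly random Weyl unitary. With $\eta$ and $\si$ as in the last proof, this ensemble has Holevo quantity
\[
\la D\Big(\eta\,\Big\|\,\frac1d\ten\eta_Q\Big)=\la\big(D(\eta\|\si)-D(\eta_Q\|\gamma)\big)\ge\frac{17\la}d-\frac{c_0}m .
\]
By \eqref{eq:chiPhi} and Lemma \ref{lem:partner}, $\la\chi(\Phi)+\chi(\Psi)\le16\la/d+c_0/m$. So additivity fails when $\la>2c_0/(d-1)$, and we may take $c_1=4c_0$.

For ii) we use the observation of Hayden and Winter \cite{HW}. The state $\eta'=(\Phi_0\ten\bar\Phi_0)(\Omega)$ has overlap $1/d$ with the maximally entangled state of the outputs. Data processing under the corresponding binary measurement gives
\[
D(\eta'\|1/d^2)\ge\frac{\log d}d-\Big(1-\frac1d\Big)\log\Big(1+\frac1d\Big)\ge\frac{\log d-1}d .
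\]
Choose independent uniform Weyl unitaries for the two uses, and keep only the event that both succeed. This shows $\chi(Z_\la(\Phi)^{\ten2})\ge\la^2(\log d-1)/d$. If $\la(\log d-1)>32$, the right side exceeds $32\la/d\ge2\la\chi(\Phi)$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:end}
Below a success probability that depends only on the output dimension, entangled inputs do not increase the classical capacity of a heralded channel. For strong additivity, the largest threshold valid for all channels of output dimension $d$ has order $1/d$. We have not tried to optimize the constants.

Two questions remain open. The first concerns the weaker identity $C(Z_\la(\Phi))=\la\chi(\Phi)$. Our results place its threshold between the orders $1/d$ and $1/\log d$. The partner in Lemma \ref{lem:partner} is never erased, so that example does not close this gap.

The second concerns the conjecture of \cite{GJL} when a failed trial applies a general strongly additive channel in place of $\Theta$. Our argument uses the fact that an erased output gains nothing from correlation with the partner. A general strongly additive channel may recover the whole price $J$, and we make no claim in that case.

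\end{document}
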